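# Model-induced Regularization with Missing Entries: Exact Asymptotics of Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Variational Bayesian matrix factorization* (VBMF) was proposed for collaborative filtering, but its exact theory requires a fully observed matrix. In this paper, we determine the asymptotic behavior of the global VBMF solution with flat priors when almost all entries are missing. The observed positions may be deterministic, non-uniform, and dependent on the target matrix. Polylogarithmically many entries per row suffice, and no incoherence constraint is imposed on the estimator. We prove that the free energy, the singular values, and the prediction error are governed by an explicit deterministic variational problem. When the sampling frequencies factorize over rows and columns, we solve this problem for weak and strong signals alike. The solution is the *James-Stein* shrinkage of a frequency-weighted matrix, although VBMF is never given the weights. For general sampling patterns, we solve it for strong signals and, in the square case, for pure noise. The main obstacle is that the solution could fit noise through a few very large rows. We show that flatness of the prior itself makes this unprofitable.

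**Keywords:** matrix factorization, variational Bayes, collaborative filtering, non-uniform sampling, James-Stein shrinkage, model-induced regularization

## 1. Introduction

In *collaborative filtering*, a low-rank matrix is estimated from a small and unevenly spread subset of its entries. Lim and Teh (2007) and Raiko et al. (2007) applied the *variational Bayesian* (VB) approximation to this task and found that it resists overfitting. This paper gives an exact asymptotic description of that estimator under flat priors.

### 1.1 VBMF and Model-induced Regularization

For a fully observed $L\times M$ matrix with $L\le M$ and noise variance $\sigma^2$, Nakajima and Sugiyama (2011) showed that VBMF with flat priors maps each retained singular value $\gamma$ to $(\gamma-M\sigma^2/\gamma)_+$. They named this James-Stein effect *model-induced regularization*. They left open what happens with missing entries, and which regularization term on the matrix corresponds to VBMF. The later analytic solution (Nakajima et al., 2013) and rank recovery theory (Nakajima et al., 2015) also assume full observation.

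### 1.2 Missing Entries and Localization

With missing entries, convergence rates are known for tempered posteriors and their VB approximations (Mai and Alquier, 2015; Alquier and Ridgway, 2020). Rates cannot detect the James-Stein effect, which changes the error by a constant factor.

Exact constants are known for other estimators. These include spectral shrinkage at weak signals (Dobriban et al., 2020), de-biased estimators at strong signals under uniform sampling (Chen et al., 2019), and Bayes estimation with the true prior under inhomogeneous noise (Guionnet et al., 2022). Non-uniform sampling is commonly handled by weighting the trace norm by hand (Salakhutdinov and Srebro, 2010), and analyzed under a constraint on the size of the entries (Negahban and Wainwright, 2012).

VBMF has no such constraint, and its free energy is not uniformly close to a fully observed one. A vanishing fraction of the rows can touch every column. If their factors are large, they absorb as much noise as a whole singular component. We call this *localization*. A flat prior puts essentially no penalty on large factors, so localization has to be excluded in another way.

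### 1.3 Our Contribution

We prove that VBMF with flat priors has a deterministic equivalent for a broad class of sampling patterns (Theorem 1). We then solve the equivalent problem in three cases.

- If the sampling frequencies have product form, the singular values of the weighted matrix undergo the James-Stein shrinkage. We obtain the regularization term and the exact error, with no condition on the ratio of the true singular values (Theorem 2).
- For square matrices of pure noise, the same shrinkage holds for general patterns, with weights given by Sinkhorn scaling (Theorem 3).
- For strong signals and general patterns, VBMF attains the oracle error with the exact constant (Theorem 4).

The results are asymptotic, the rank is fixed, and the noise is Gaussian with known variance. They concern global minimizers, and not the convergence of an algorithm.

### 1.4 Organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 illustrates them. Section 5 concludes. All proofs are in the appendices.

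## 2. VB Matrix Factorization with Missing Entries

In this section, we define the estimator and state our assumptions.

### 2.1 Formulation

We observe $V^\circ_{ij}=U^\circ_{ij}+\sigma g_{ij}$ on a set $\mathcal O$ of positions of an $L\times M$ matrix, where the $g_{ij}$ are independent standard Gaussians. The model is $U^\circ_{ij}=b_i^\top a_j$ with $a_j,b_i\in\mathbb R^H$ and priors $\mathcal N(0,c_a^2I)$ and $\mathcal N(0,c_b^2I)$.

Choose positive numbers $p_i,q_j$, to be thought of as row and column frequencies, and multiply entry $(i,j)$ by $\sqrt{Mp_iq_j}/\sigma$. This gives

$$V_{ij}=U_{ij}+\frac{g_{ij}}{\sqrt{w_{ij}}},\qquad w_{ij}=\frac1{Mp_iq_j}\qquad((i,j)\in\mathcal O),\tag{1}$$

and we put $w_{ij}=0$ elsewhere. The factors and priors are rescaled accordingly. This is only a change of coordinates, so the method does not need to know $p_i$ or $q_j$.

We call rows $i$ and columns $j$ *vertices*. The letters $u,v$ denote vertices on opposite sides, and $w_{uv}=w_{vu}$. We write $\alpha=L/M\le1$, and write the prior precision of vertex $v$ as $k_v+\kappa_v$, where

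$$k_i=0\ \text{ for rows},\qquad k_j=1-\alpha\ \text{ for columns}.$$

### 2.2 VB Free Energy

VBMF minimizes the free energy over distributions under which the two factor matrices are independent. The optimal distribution is Gaussian and independent across vertices. Let $z_v$ and $S_v$ be its means and covariances, and let $\widehat U_{ij}=z_i^\top z_j$ and $D=\widehat U-U$. Up to an additive constant, twice the free energy is

$$\begin{aligned}\mathcal F={}&\sum_{i,j}w_{ij}\{D_{ij}^2+z_i^\top S_jz_i+z_j^\top S_iz_j+\operatorname{tr}(S_iS_j)\}-2\langle\mathcal E,D\rangle\\&+\sum_v\{(k_v+\kappa_v)(\|z_v\|^2+\operatorname{tr}S_v)-\log\det S_v\},\end{aligned}\tag{2}$$

where $\mathcal E_{ij}=\sqrt{w_{ij}}\,g_{ij}$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and trace norms, and $\|D\|_w^2=\sum w_{ij}D_{ij}^2$.

### 2.3 Assumptions

Let $M\to\infty$ with $H$ and a constant $K$ fixed, and $\alpha\ge1/K$. Put $\ell=\log M$ and $\delta=\ell^{-40}$. We have not tried to reduce this exponent.

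**(A1) Sampling.** The entries of $w$ are at most $\delta$, and its row and column sums are at most $K$. There is a *kernel* $P$ with
$$\|w-P\|\le\delta,\qquad 1/K\le MP_{ij}\le K.$$
The kernel is constant on the blocks formed by at most $\sqrt M$ *classes* of rows and at most $\sqrt M$ classes of columns.

**(A2) Target.** The matrix $U/M$ has rank at most $H$ and singular value decomposition $\Omega_B\Lambda\Omega_A^\top$. The rows $\omega_i$ of $\Omega_B$ and $\omega_j$ of $\Omega_A$ have norm at most $\ell/\sqrt M$. We denote the singular values by $\lambda_1\ge\dots\ge\lambda_H\ge0$.

**(A3) Flat priors.** $\min_v\kappa_v\ge M^{-K}$ and $(1+\lambda_1^2)\max_v\kappa_v\to0$.

Assumption (A1) is deterministic. Suppose, for example, that entries are observed independently with probabilities $p_iq_jf(\xi_i,\xi_j)$, where $Mp_iq_j\ge\ell^{82}$ and $f$ is a fixed positive Lipschitz function of latent features in a cube. Quantizing the features and applying the matrix Bernstein inequality shows that (A1) holds with probability tending to one. The features may depend on $U$.

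Assumption (A3) describes the limit $c_ac_b\to\infty$. The constant $1-\alpha$ only fixes the redundant scale $(a_j,b_i)\to(ta_j,b_i/t)$. Suppose that $p_i^{\pm1}$, $q_j^{\pm1}$, and $\lambda_1$ are polynomially bounded, and that $c_ac_b/\sigma$ is a large enough power of $M$. Then (A3) holds for arbitrary $p_i$, provided that the $q_j$ are equal or $L=M$. When $L<M$, column frequencies of bounded ratio can be absorbed into $P$. Unequal $q_j$ are also covered if the prior variance of $a_j$ is taken proportional to $1/q_j$.

## 3. Analysis of VBMF

In this section, we state the general result and then its explicit solutions.

### 3.1 General Sampling Patterns

A *profile* $\pi$ assigns to each vertex a vector $m_v\in\mathbb R^H$ and $H\times H$ matrices $\Gamma_v\succeq0$ and $S_v\succ0$. Here $m_v$ and $\Gamma_v$ represent the signal part of $z_v$ and the covariance of its noise part. For any family $(Z_v)$, let

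$$(PZ)_v=\sum_uP_{uv}Z_u,\qquad\bar Z_A=\frac1M\sum_jZ_j,\qquad\bar Z_B=\frac1M\sum_iZ_i.$$

Put $N_v=m_vm_v^\top+\Gamma_v$, $Q_v=N_v+S_v$, $x_v=(PN)_v$, and $\phi(\Gamma,x)=\|\Gamma^{1/2}x^{1/2}\|_*$. Define

$$\begin{aligned}\mathcal G(\pi)={}&\sum_{i,j}P_{ij}\{\operatorname{tr}(Q_iQ_j)-2U_{ij}m_i^\top m_j+U_{ij}^2\}\\&+\sum_v\{k_v\operatorname{tr}Q_v-\log\det S_v-2\phi(\Gamma_v,x_v)\},\end{aligned}\tag{3}$$

and $\mathcal G^*=\inf\mathcal G$. The *error* of a profile is
$$\mathrm{err}_{ij}=\operatorname{tr}(N_iN_j)-2U_{ij}m_i^\top m_j+U_{ij}^2,$$
and its *singular values* $\widehat\gamma_1\ge\dots\ge\widehat\gamma_H$ are the square roots of the eigenvalues of $\bar N_A\bar N_B$.

Our main result is the following (the proof is in Appendices A–D).

**Theorem 1** *Assume (A1)–(A3). With probability tending to one,*
$$\min\mathcal F=\mathcal G^*+o(M),$$
*and for every global minimizer of $\mathcal F$ there are a matrix $X$ of rank at most $H$ and a profile $\pi$ such that:*

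1. *$X$ equals $\widehat U$ outside $O(M/\ell^6)$ rows and columns;*
2. *$\mathcal G(\pi)\le\mathcal G^*+o(M)$;*
3. *the singular values of $X/M$ are $\widehat\gamma_h+o(1)$, and on every block of $P$ we have $\sum(X_{ij}-U_{ij})^2=\sum\mathrm{err}_{ij}+o(1)$.*

The sums in the last claim include the unobserved entries. Some exceptional rows must be allowed, since (A1) permits rows with no observation.

The function $\mathcal G$ depends only on $P$ and $U$. Thus the sparse problem has the same deterministic equivalent as a fully observed problem with noise variances $1/P_{ij}$.

At a minimizer of $\mathcal G$ with non-singular $\Gamma_v$, put $G_v=(PQ)_v+k_vI$. The stationarity conditions say that, for some $\chi_v\succ0$,

$$\chi_v^{-1}=G_v-(P\chi)_v,\quad S_v=G_v^{-1},\quad\Gamma_v=\chi_vx_v\chi_v,\quad m_v=\chi_v\sum_uP_{uv}U_{uv}m_u.\tag{4}$$

The first of these is a matrix Dyson equation (Ajanki et al., 2019).

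### 3.2 Product Sampling

Sampling with probabilities $p_iq_j$ corresponds to $P_{ij}=1/M$. So does sampling along a biregular expander satisfying (A1). Define

$$\gamma(\lambda)=\begin{cases}\sqrt{(1+\lambda^2)(\alpha+\lambda^2)}/\lambda&\text{if }\lambda>\alpha^{1/4},\\1+\sqrt\alpha&\text{otherwise,}\end{cases}\qquad\gamma_h=\gamma(\lambda_h).$$

This is the singular value that a signal $\lambda$ produces in a fully observed noisy matrix (Benaych-Georges and Nadakuditi, 2012). The next theorem is proved in Appendix E.

**Theorem 2** *If $P_{ij}=1/M$, then $\mathcal G^*=M\sum_{h=1}^H(2+\lambda_h^2-\gamma_h^2+2\log\gamma_h)$. The matrix $X/M$ of Theorem 1 has singular values $\gamma_h^{\rm JS}+o(1)$, where*

$$\gamma^{\rm JS}_h=\Big(1-\frac1{\gamma_h^2}\Big)\gamma_h,\tag{5}$$

*and*

$$\frac{\|X-U\|_F^2}{M^2}=\sum_{h=1}^H\big\{\lambda_h^2-2\gamma_h^{\rm JS}\lambda_h\gamma'(\lambda_h)+(\gamma_h^{\rm JS})^2\big\}+o(1).\tag{6}$$

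The proof also identifies the regularization term. Eliminating the covariances $S_v$ and the redundancy of the factorization from $\mathcal G/M$ leaves, up to a constant, the penalty

$$\sum_h\rho(\widehat\gamma_h),\qquad\rho(z)=\int_0^z\big(\sqrt{t^2+4}-t\big)\,dt.\tag{7}$$

In the original coordinates, it acts on the singular values of the matrix with entries $\sqrt{p_iq_j/M}\,\widehat U^\circ_{ij}/\sigma$. Near zero, $\rho(z)\sim2z$, which gives the weighted trace norm of Salakhutdinov and Srebro (2010). For large $z$, $\rho(z)\sim2\log z$, so strong components are almost unbiased.

### 3.3 Pure Noise and Strong Signals

When $L=M$, any kernel in (A1) can be made doubly stochastic by changing $p_i$ and $q_j$ by bounded factors (Sinkhorn, 1964). Landa et al. (2022) use this scaling as a preprocessing step. VBMF arrives at it by itself. The next two theorems are proved in Appendix F.

**Theorem 3** *Let $L=M$ and $U=0$, and let $P$ be doubly stochastic. Then $\mathcal G^*=MH(2\log2-2)$, and all $H$ leading singular values of $X/M$ tend to $3/2$.*

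This is the shrinkage (5) applied to $2$, the edge of the noise spectrum.

**Theorem 4** *Let $P$ be any kernel in (A1), and let $\lambda_H\ge\ell^2$. With $F_v=M\sum_uP_{uv}\omega_u\omega_u^\top$,*
$$\frac{\|X-U\|_F^2}{M^2}=\frac1M\sum_v\operatorname{tr}F_v^{-1}+o(1).$$

The right-hand side is the total error of two oracles, each of which knows one true factor and estimates the other by least squares.

## 4. Illustration of Model-induced Regularization

The table evaluates the error (6) of one component for $L=M$. For comparison, it shows the same expression with $\gamma_h$ in place of $\gamma_h^{\rm JS}$. That is the limiting error of maximum likelihood on a fully observed matrix of the same total precision.

| $\lambda$ | 0 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| VBMF with missing entries | 2.25 | 3.25 | 2.11 | 2.01 | 2 |
| No shrinkage | 4 | 5 | 2.75 | 2.19 | 2 |

Since $\lambda\gamma'(\lambda)<\gamma^{\rm JS}<\gamma$, the first error is smaller for every finite $\lambda$ and every $\alpha$. The first column also shows a limitation: flat priors shrink redundant components but do not remove them.

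We next explain why localization does not pay, taking $H=1$. A few large rows add some precision $s$ to a column $j$. To first order, they gain $\chi_js$ by fitting noise, and they cost at least $(\Gamma_j+S_j)s$.

By (4), $S_v\le\chi_v$ at every vertex. The rows have no prior precision, so $\chi_i^{-1}=x_i+(P(S-\chi))_i\le x_i$, and hence $\Gamma_i\ge\chi_i$. This gives $x_j\ge(P\chi)_j=G_j-\chi_j^{-1}$, and therefore
$$\Gamma_j+S_j-\chi_j\ge G_j(\chi_j-S_j)^2>0.$$
Lemma 5 makes this argument global and extends it to matrices.

## 5. Conclusion

We showed that model-induced regularization survives the loss of almost all entries. Under product sampling it is the James-Stein shrinkage in frequency-weighted coordinates. Under general sampling it is described by the deterministic problem (3). Growing rank, bounded numbers of observations per row, and the convergence of the usual VB iterations to the global solution are not covered by our analysis.

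## Appendix A. Preliminaries

The letter $C$ denotes constants depending only on $H$ and $K$.

**The function $\phi$.** We have
$$2\phi(\Gamma,x)=\inf_{W\succ0}\{\operatorname{tr}(W\Gamma)+\operatorname{tr}(W^{-1}x)\}.\tag{8}$$
So $\phi$ is concave and increasing in each argument. It is subadditive in each argument by the triangle inequality for the trace norm, and $\phi^2\le H\operatorname{tr}(\Gamma x)$. If $\Gamma=\chi x\chi$ with $\chi\succ0$, then $\phi=\operatorname{tr}(\chi x)$. If also $x\succ0$, the gradients of $2\phi$ in $\Gamma$ and $x$ are $\chi^{-1}$ and $\chi$.

**Mixing.** If $0\preceq Z_i\preceq Y_B$ and $0\preceq Z_j\preceq Y_A$ for all $i,j$, then
$$\Big|\sum_{i,j}(w_{ij}-P_{ij})\operatorname{tr}(Z_iZ_j)\Big|\le C\delta M\operatorname{tr}(Y_AY_B).\tag{9}$$
To see this, conjugate so that $Y_B=I$, and bound the left side by $\delta(\sum_i\|Z_i\|_F^2)^{1/2}(\sum_j\|Z_j\|_F^2)^{1/2}$.

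**Change of basis.** Transform the column variables of a profile by an invertible matrix $T$, and the row variables by $T^{-\top}$. The error and singular values do not change. The part of $\mathcal G$ that depends on $T$ is
$$(M-L)\{\operatorname{tr}(T\bar Q_AT^\top)-\log\det(TT^\top)\}.$$
Hence we may arrange $\bar Q_A=I$ without increasing $\mathcal G$.

**A trial point.** Take means $\sqrt M\omega_j$ and $\sqrt M\Lambda\omega_i$, padded with zeros, together with $S_i=I$, $S_j=I/(1+\lambda_1^2)$, and $\Gamma_v=0$. Since $\lambda_1\le M^C$ by (A3), this gives
$$\min\mathcal F\le CM\ell,\qquad\mathcal G^*\le CM\ell.\tag{10}$$

**Gaussian matrices.** For symmetric $d\times d$ matrices $\mathsf A_e$, put
$$\sigma_0^2=\Big\|\sum_e\mathsf A_e^2\Big\|,\qquad v_0^2=\sup_{\|Y\|_F\le1}\sum_e(\operatorname{tr}\mathsf A_eY)^2.$$
For every fixed $Z\succ0$, with probability at least $1/2$,
$$\sum_eg_e\mathsf A_e\preceq Z^{-1}+\sum_e\mathsf A_eZ\mathsf A_e+C\{\sqrt{\sigma_0v_0}(\log d)^{3/4}+v_0\}I.\tag{11}$$
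This follows from Theorem 2.1 of Bandeira et al. (2023), with mean $-Z^{-1}-\sum_e\mathsf A_eZ\mathsf A_e$. The corresponding free model is negative semi-definite by the formula of Lehner (1999), which is their Lemma 2.4 (both numbers refer to the arXiv version).

## Appendix B. Localization Does Not Lower the Free Energy

We allow each vertex an arbitrary extra precision $s_v\succeq0$, and define
$$\mathcal C=\sum_v\operatorname{tr}\{s_v(\Gamma_v+S_v)\},\qquad\mathcal G^+=\mathcal G+\mathcal C-2\sum_v\{\phi(\Gamma_v,x_v+s_v)-\phi(\Gamma_v,x_v)\}.$$
Also write $\bar D_{ij}=m_i^\top m_j-U_{ij}$.

**Lemma 5** *(a) For all $\pi$, all $s$, and all $c\in[0,1/2]$,*
$$\mathcal G^+\ge\mathcal G^*+c\,\mathcal C-Cc^2M.$$

*(b) There are a profile and matrices $\chi_v\succ0$ with $\chi_vx_v\chi_v\preceq\Gamma_v$ such that (3), with $\phi(\Gamma_v,x_v)$ replaced by $\operatorname{tr}(\chi_vx_v)$, is at most $\mathcal G^*+C$. For $v,v'$ on one side and $u$ on the other, they satisfy*
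$$\chi_v\preceq C\chi_{v'},\qquad\chi_v\preceq\Gamma_v+S_v\preceq C\chi_v,\qquad(PQ)_v+k_vI\preceq C\chi_v^{-1},\qquad\operatorname{tr}(\chi_u\chi_v)\le C,\tag{12}$$
$$m_u^\top\chi_vm_u\le C\ell^3,\qquad\sum_u\bar D_{uv}^2\le CM\ell^3,\qquad\sum_v\operatorname{tr}Q_v\le CM(1+\lambda_1^2).\tag{13}$$

### B.1 Stationarity

Fix $\epsilon\in(0,1)$. Let $\mathcal G_c$ be $\mathcal G^+-c\,\mathcal C$, with the argument $x_v+s_v$ replaced by
$$y_v=x_v+s_v+\epsilon(PS)_v\succ0.$$

A minimizer of $\mathcal G_c$ exists. Indeed, we may assume $\bar Q_A=I$, transforming $s_v$ in the same way as $x_v$. Put $\mathcal Q=\sum P_{ij}\operatorname{tr}(Q_iQ_j)$, so that $\mathcal Q\ge\sum_i\operatorname{tr}Q_i/K$. The first sum in (3) is at least $\mathcal Q/2-\|U\|_P^2$, and $\sum_v\phi(\Gamma_v,y_v)\le C\sqrt{M(\mathcal Q+\mathcal C)}$. On a sublevel set, therefore, the $Q_v$ are bounded, the $S_v$ are bounded below, and the $s_v$ are bounded.

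At a minimizer, every $\Gamma_v$ is non-singular. Otherwise, adding $tI$ to it would gain order $\sqrt t$ at cost $O(t)$.

Define $\chi_v\succ0$ by $\Gamma_v=\chi_vy_v\chi_v$. Put $\theta_v=(P\chi)_v$ and $G_v=(PQ)_v+k_vI+(1-c)s_v$. Differentiating in $\Gamma_v$, in $S_v$, and in the scale of $s_v$ gives

$$\chi_v^{-1}=G_v-\theta_v,\qquad S_v^{-1}=G_v-\epsilon\theta_v,\qquad\operatorname{tr}(s_v\chi_v)=(1-c)\operatorname{tr}\{s_v(\Gamma_v+S_v)\}.\tag{14}$$

In particular, $G_v^{-1}\preceq S_v\preceq\chi_v$.

We have $K\Gamma_j\succeq\chi_j\bar\Gamma_B\chi_j$. Averaging and using convexity gives $K\bar\Gamma_A\succeq\bar\chi_A\bar\Gamma_B\bar\chi_A$, that is, $\|\bar\Gamma_A^{-1/2}\bar\chi_A\bar\Gamma_B^{1/2}\|\le\sqrt K$. The same holds with $A$ and $B$ exchanged. The product of these two matrices is similar to $\bar\chi_A\bar\chi_B$. Hence

$$\operatorname{tr}(\bar\chi_A\bar\chi_B)\le KH,\qquad\sum_v\operatorname{tr}(\chi_vG_v)=\sum_v\{H+\operatorname{tr}(\chi_v\theta_v)\}\le CM.\tag{15}$$

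### B.2 Proof of Part (a)

Put $t_v=\operatorname{tr}(s_v\chi_v)$, so that $\operatorname{tr}\{(s_v\chi_v)^2\}\ge t_v^2/H$. Since $\Gamma_v\succeq\chi_vs_v\chi_v$, the last equation in (14) gives $t_v\le2H$.

Consider a row $i$. Since $k_i=0$,
$$\chi_i^{-1}=x_i+(1-c)s_i+(P(S-\chi))_i\preceq y_i,\qquad\text{so}\qquad\Gamma_i\succeq\chi_i.\tag{16}$$
Then (14) gives $(1-c)\operatorname{tr}(s_iS_i)\le ct_i$. Also $S_i\succeq G_i^{-1}\succeq\chi_i/\operatorname{tr}(\chi_iG_i)$. Thus $s_i\ne0$ forces $c\operatorname{tr}(\chi_iG_i)\ge1/2$. By (15), this happens for at most $CcM$ rows.

Consider a column $j$. By (16), $x_j\succeq\theta_j$. The identity
$$G_j^{-1}=\chi_j-\chi_j\theta_j\chi_j+\chi_j\theta_jG_j^{-1}\theta_j\chi_j$$
then gives
$$\Gamma_j+S_j-\chi_j\succeq\chi_j(y_j-\theta_j+\theta_jG_j^{-1}\theta_j)\chi_j\succeq\chi_js_j\chi_j.\tag{17}$$
So (14) gives $(1-c)t_j^2/H\le ct_j$, and $t_j\le2cH$.

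It follows that $\mathcal C\le2\sum_vt_v\le CcM$ at the minimizer. Hence $\min\mathcal G_c\ge\min\mathcal G_0-Cc^2M$.

For $c=0$, all $s_v$ vanish at the minimizer. There, (15) gives
$$\sum_v\operatorname{tr}\{\Gamma_v(PS)_v\}=\sum_v\operatorname{tr}\{S_v(P\Gamma)_v\}\le CM.$$
Subadditivity of $\phi$ now yields $\min\mathcal G_0\ge\mathcal G^*-C\sqrt\epsilon M$. Since $\mathcal G^+-c\,\mathcal C\ge\mathcal G_c$, letting $\epsilon\to0$ proves (a). ∎

### B.3 Proof of Part (b)

Take the minimizer for $c=0$ and $\epsilon=1/M$, with $\bar Q_A=I$. Its value is at most $\mathcal G^*$. Replacing $\operatorname{tr}(\chi_vy_v)$ by $\operatorname{tr}(\chi_vx_v)$ adds at most $C$, by (15).

Let $J_v=\Gamma_v+S_v-\chi_v$, which is positive semi-definite by (16) and (17). Then
$$\chi_v^{-1}=(P(mm^\top+J))_v+k_vI.$$
The entries of $P$ are comparable, and so the $\chi_v$ on one side are comparable. With (15), this gives $\operatorname{tr}(\chi_u\chi_v)\le C$ and $G_v\preceq C\chi_v^{-1}$. Since $y_v\preceq G_v$, all of (12) follows.

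Scale the row means by $t$ and the row covariances by $t^2$. Differentiating at $t=1$ gives
$$\mathcal Q=\sum P_{ij}U_{ij}m_i^\top m_j+\sum_v\phi(\Gamma_v,y_v)+HL\le\|U\|_P\sqrt{\mathcal Q}+CM.$$
This proves the last bound in (13). With (10), it also gives $\|\bar D\|_P^2\le CM\ell$.

We next show that $J_v\succeq\chi_v/C$. For rows, $J_i\succeq S_i\succeq G_i^{-1}\succeq\chi_i/C$. For columns, use $\theta G^{-1}\theta\succeq2t\theta-t^2G$ with $0<t<1$. The middle factor in (17) is then at least
$$t(y_j+\theta_j)-t^2G_j\succeq t(PQ)_j-t^2G_j.$$
Since $Q_i\succeq G_i^{-1}\succeq I/K$, we have $(PQ)_j\succeq G_j/C$. A small constant $t$ proves the claim.

Stationarity in $m_v$ reads $\chi_v^{-1}m_v=\sum_uP_{uv}U_{uv}m_u$. Thus $m_v$ attains
$$e_v=\min_a\Big\{\sum_uP_{uv}(m_u^\top a-U_{uv})^2+a^\top((PJ)_v+k_vI)a\Big\},$$
and $\sum_ve_v\le CM\ell$.

Replacing $P_{uv}$ by $1/M$ changes $e_v$ by a bounded factor. The result has the form $\omega_v^\top E\omega_v$, with a single matrix $E\succeq0$ for each side. Its sum over that side is $\operatorname{tr}E\le CM\ell$. Hence $e_v\le C\ell^3$ by (A2). Together with $J_v\succeq\chi_v/C$, this gives the first two bounds in (13). ∎

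## Appendix C. Lower Bound on the Free Energy

**Lemma 6** *With probability at least $1-\exp(-M/(9\ell^4))$, the following holds. For every point with $\mathcal F\le CM\ell$, there are $X$, $\pi$, and $s$ satisfying claims 1 and 3 of Theorem 1, with $\sum P_{ij}\mathrm{err}_{ij}\le CM\ell$ and*
$$\mathcal G^+(\pi,s)\le\mathcal F+o(M).$$

### C.1 Rough Bounds

Any $m\ge n$ quadratic polynomials in $n$ variables have at most $(Cm/n)^n$ sign patterns (Warren, 1968). The coordinates $\sqrt{w_{ij}}D_{ij}$ are quadratic in the factors of a matrix $D$ of rank at most $2H$. Hence the unit vectors of this form meet at most $M^{CM}$ cubes of a grid of side $M^{-2}$.

Take a union bound over one such vector per cube, and use $\|g\|\le2M$. With probability at least $1-e^{-M}$, we get
$$\langle\mathcal E,D\rangle\le C\sqrt{M\ell}\,\|D\|_w\qquad\text{for all such }D.$$

Each vertex term of (2) is at least $\frac12(k_v+\kappa_v)(\|z_v\|^2+\operatorname{tr}S_v)-C\ell$. Consequently, the following are all at most $CM\ell$: the first sum in (2), the sum of the prior terms, and $-\sum_v\log\det S_v$. In particular, all $z_v$ and $S_v$ are bounded by $M^C$.

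Let $\zeta=M^{-C_1}$, with $C_1$ so large that errors of size $\zeta M^C$ arising from these bounds are $o(1)$.

### C.2 Removing Exceptional Vertices

We use the outlier removal of Dunagan and Vempala (2004). For a related use of row removal in matrix completion, see Kelner et al. (2023). Put
$$\hat z_i=(z_i,\sqrt M\Lambda\omega_i),\qquad\hat z_j=(z_j,-\sqrt M\omega_j),\qquad\hat Q_v=\hat z_v\hat z_v^\top+(S_v\oplus0).$$
The first sum in (2) equals $\sum w_{ij}\operatorname{tr}(\hat Q_i\hat Q_j)$.

Remove vertices one at a time until every kept vertex satisfies
$$Z_v\preceq\ell^7\Big(\zeta I+\frac1M\sum_{v'\text{ kept, on the side of }v}Z_{v'}\Big)\tag{18}$$
for both $Z_v=\hat Q_v$ and $Z_v=z_vz_v^\top$. Each removal multiplies the determinant of one of the four matrices in parentheses by at most $1-\ell^7/M$. These determinants lie between $M^{-C}$ and $M^C$. So at most $CM/\ell^6$ vertices are removed.

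By (9) and (18),
$$\sum_{\rm kept}P_{ij}\operatorname{tr}(\hat Q_i\hat Q_j)=\sum_{\rm kept}w_{ij}\operatorname{tr}(\hat Q_i\hat Q_j)+o(M)\le CM\ell.\tag{19}$$
For kept $v$, define
$$s_v=\sum_{u\text{ removed}}w_{uv}z_uz_u^\top,\qquad y_v=s_v+\sum_{u\text{ kept}}P_{uv}z_uz_u^\top.$$

### C.3 Multipliers

Within the kept part $\tau$ of each class, regress $z_v$ on $\omega_v$ by least squares. Let $m_v$ be the fitted values, and put
$$R_\tau=\zeta I+\sum_{v\in\tau}(z_v-m_v)(z_v-m_v)^\top.$$
Let $R_A$ and $R_B$ be $M^{-1}\sum_\tau R_\tau$ over the column classes and the row classes, respectively.

On kept entries, the matrix $(z_i^\top(z_j-m_j))$ is an orthogonal projection of $D$. So (18) and (19) give
$$\operatorname{tr}\Big(R_A\,\frac1M\sum_{i\text{ kept}}z_iz_i^\top\Big)\le C\ell,\qquad\operatorname{tr}(R_AR_B)\le C\ell,\qquad z_i^\top R_Az_i\le C\ell^8\tag{20}$$
for kept $i$. The symmetric bounds hold as well.

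Let $W_0=(\ell R_A)^{-1}$ for column classes and $W_0=(\ell R_B)^{-1}$ for row classes. Let $W_\tau$ minimize
$$h_\tau(W)=\operatorname{tr}(WR_\tau)+\sum_{v\in\tau}\operatorname{tr}\{y_v(W+s_v)^{-1}\}$$
over $W\succeq W_0$. Comparison with $W_0$ gives $\sum_\tau h_\tau(W_\tau)\le CM\ell^2$. Hence $M^{-C}I\preceq W_\tau\preceq M^CI$.

Put $W_v=W_\tau+s_v$ and $\Gamma_v=W_v^{-1}y_vW_v^{-1}$. The optimality conditions say that $Y_\tau=R_\tau-\sum_{v\in\tau}\Gamma_v$ is positive semi-definite and orthogonal to $W_\tau-W_0$. Since $\sum_\tau\operatorname{tr}(W_0Y_\tau)\le2HM/\ell$, we obtain
$$\sum_\tau h_\tau(W_\tau)=\sum_{v\text{ kept}}\{2\phi(\Gamma_v,y_v)-\operatorname{tr}(s_v\Gamma_v)\}+o(M).\tag{21}$$

### C.4 The Noise Term

Let $\|D\|_{\rm out}^2$ be the part of $\|D\|_w^2$ that involves a removed vertex. We prove that
$$2\langle\mathcal E,D\rangle\le\|D\|_{\rm out}^2+\sum_\tau h_\tau(W_\tau)+o(M).\tag{22}$$
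This is a matrix-valued bound of the type studied by Gordon (1985).

For kept $v$, let $z_v^0$ minimize
$$a\mapsto(a-m_v)^\top W_\tau(a-m_v)+\sum_{u\text{ removed}}w_{uv}(z_u^\top a-U_{uv})^2,$$
and put $\xi_v=W_v^{1/2}(z_v-z_v^0)$. This function is non-negative and its quadratic part is $W_v$. Therefore
$$\|\xi\|^2\le\sum_\tau\operatorname{tr}(W_\tau R_\tau)+\|D\|^2_{\rm out}.$$

Call the removed set, the means on it, the $m_v$, and the $W_\tau$ the *frame*. For a fixed frame and $e=(i,j)$, the quantity $\Delta_e=\sqrt{w_{ij}}D_{ij}$ is a quadratic polynomial in $\xi$. By (9), (18), and (20),
$$\sum_e\|\nabla\Delta_e(\xi)\|^2=\sum_{v\text{ kept}}\sum_uw_{uv}z_u^\top W_v^{-1}z_u=\sum_{v\text{ kept}}\operatorname{tr}(y_vW_v^{-1})+o(M).$$
So it suffices to show that
$$2\sum_eg_e\Delta_e(\xi)-\|\xi\|^2-\sum_e\|\nabla\Delta_e(\xi)\|^2\le o(M).\tag{23}$$

By the preceding bounds, our point satisfies the following, each with a factor of order $\ell$ to spare:
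$$\|\xi\|^2\le M\ell^3,\quad\|\Delta(\xi)\|^2\le M\ell^2,\quad\max_v\sum_e\|\nabla_v\Delta_e(\xi)\|^2\le\ell^{10},\quad\max_{i,j}\operatorname{tr}(W_i^{-1}W_j^{-1})\le\ell^4.\tag{24}$$

*A fixed frame.* Fix a deterministic frame for which some $\xi$ satisfies (24). Let $f_e=\nabla\Delta_e(0)$, which is supported on the two endpoints of $e$. The only non-zero blocks of $\nabla^2\Delta_e$ are $\sqrt{w_{ij}}W_i^{-1/2}W_j^{-1/2}$ and its transpose, and they occur when both endpoints are kept. Expanding around that $\xi$ and using $w_{ij}\le\delta$ gives
$$\sum_e\|f_e\|^2\le CM\ell^{10},\qquad\Big\|\sum_ef_ef_e^\top\Big\|\le C\delta M\ell^7,\qquad\|\Delta(0)\|^2\le C\delta M^2\ell^{10}.$$

Apply (11) to
$$\mathsf A_e=\begin{pmatrix}\nabla^2\Delta_e&f_e/\sqrt M\\f_e^\top/\sqrt M&2\Delta_e(0)/M\end{pmatrix},\qquad Z=I\oplus\delta^{-1/2}.$$
The Hessians have disjoint supports, so the bounds above give $\sigma_0^2\le C\ell^{10}$ and $v_0^2\le C\delta\ell^{10}$.

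For $\hat\xi=(\xi,\sqrt M)$, we have
$$\hat\xi^\top\mathsf A_e\hat\xi=2\Delta_e(\xi),\qquad\mathsf A_e\hat\xi=\Big(\nabla\Delta_e(\xi),\ \frac{f_e^\top\xi+2\Delta_e(0)}{\sqrt M}\Big).$$
Thus, with probability at least $1/2$, the supremum of the left side of (23) over (24) is at most
$$CM(\delta^{1/2}\ell^{10}+\delta^{1/4}\ell^{35/4})=o(M).$$
This supremum is a $2\sqrt M\ell$-Lipschitz function of $g$. By Gaussian concentration, it exceeds its median by $M/\ell$ with probability at most $\exp(-M/(8\ell^4))$.

*All frames.* There are at most $\exp(CM/\ell^5)$ removed sets. Given the set, a frame has $O(M/\ell^6+\sqrt M)$ real parameters bounded by $M^C$, because the fitted values in each class lie in a fixed subspace of bounded dimension.

With the kept $z_v$ held fixed, all quantities in (23) and (24) are $M^C$-Lipschitz in these parameters. A grid of $\exp(CM/\ell^5)$ frames therefore suffices. A union bound proves (23), and hence (22).

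### C.5 The Profile

Drop non-negative terms from (2), and bound the vertex term of each removed vertex below by $-C\ell$. Then (19), (21), and (22) give
$$\mathcal F\ge\sum_{\rm kept}P_{ij}\operatorname{tr}(\hat Q_i\hat Q_j)+\sum_{v\text{ kept}}\big[k_v(\|z_v\|^2+\operatorname{tr}S_v)-\log\det S_v+\operatorname{tr}\{s_v(\Gamma_v+S_v)\}-2\phi(\Gamma_v,y_v)\big]-o(M).$$

In each class, choose one kept vertex, set its $s_v$ to zero, and add $Y_\tau$ to its $\Gamma_v$. Since $2\phi(\Gamma,s)-\operatorname{tr}(s\Gamma)\le H$, this raises the right side by at most $2H\sqrt M$.

Now $\sum_{v\in\tau}\Gamma_v=R_\tau$. So the class sums of $N_v$ and $m_v\omega_v^\top$ equal those of $z_vz_v^\top$ and $z_v\omega_v^\top$, up to $\zeta I$. As $P$ is constant on blocks, the right side is $\mathcal G^+$ restricted to the kept vertices, up to $o(M)$.

It remains to define the profile on the removed vertices. On each side, regress $z_v$ on $\omega_v$ over all kept vertices. For removed $v$, let $m_v$ be the predicted value, let $\Gamma_v=s_v=0$, and let $S_v$ be the average of the kept covariances on that side.

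By (A2), $\sum_{\rm removed}\omega_v\omega_v^\top\preceq C\ell^{-4}I$ on each side. Hence the new matrices $\hat Q_v$ sum to at most $C\ell^{-4}$ times the sum of the kept ones. The new quadratic and prior terms are therefore $O(M/\ell^3)$. By concavity, each new $-\log\det S_v$ is at most $C\ell$. The values of $\phi$ can only increase. Thus $\mathcal G^+\le\mathcal F+o(M)$.

Finally, let $X$ have factors $z_v$ on kept vertices and $m_v$ on removed ones. Claim 1 is immediate. Claim 3 follows from the matching class sums, and the bound on the error follows from (19). ∎

## Appendix D. Upper Bound and Proof of Theorem 1

**Lemma 7** $\mathbb E\min\mathcal F\le\mathcal G^*+o(M)$.

### D.1 Proof of Lemma 7

We realize the profile of Lemma 5(b) by sums over paths, as in the analysis of message passing by Bayati et al. (2015).

Fix $t\in(0,1)$ and an integer $n$. Constants in $O(\cdot)$ may depend on them. Put $\chi_v'=\sqrt{1-t}\,\chi_v$ and $\Sigma_v=\Gamma_v-\chi_v'x_v\chi_v'\succeq0$. Draw $\eta_v\sim\mathcal N(0,\Sigma_v)$ independently of each other and of $g$. Use the covariances $S_v$ of the profile and the means

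$$z_v=\sum_{k=0}^n\ \sum_{\substack{v=v_0,v_1,\dots,v_k\\\text{distinct}}}\mathcal E_{v_0v_1}\cdots\mathcal E_{v_{k-1}v_k}\;\chi'_{v_0}\cdots\chi'_{v_{k-1}}(m_{v_k}+\eta_{v_k}).$$

Measure vectors and matrices at $v$ by $|y|_v=\|\chi_v^{-1/2}y\|$ and $|Z|_v=\|\chi_v^{-1/2}Z\chi_v^{-1/2}\|_F$. By (12) and (13), each term of $z_v-m_v$ is a product of noise entries and a vector of size $O(\ell^{3/2})$ in every moment.

*Second moments.* Define $(\mathcal T_wZ)_v=\chi_v'(wZ)_v\chi_v'$, and define $\mathcal T_P$ likewise. With $N_v^0=m_vm_v^\top+\Sigma_v$, we have $N=N^0+\mathcal T_PN$ and $\mathcal T_PN\preceq(1-t)\Gamma$. Therefore
$$0\preceq N-\sum_{k<n}\mathcal T_P^kN^0\preceq(1-t)^n\Gamma.$$

Distinct paths from $v$ contribute orthogonally. So $\mathbb Ez_vz_v^\top$ equals $(\sum_{k\le n}\mathcal T_w^kN^0)_v$ with the walks that repeat a vertex left out. Walks from $v$ that repeat a vertex, or that hit another prescribed vertex, have total $w$-weight $O(\delta)$.

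Replacing $w$ by $P$ one factor at a time, and using $\|w-P\|\le\delta$, gives
$$\sum_v|(\mathcal T_w^kN^0-\mathcal T_P^kN^0)_v|_v^2=O(M\delta^2\ell^6).$$
Let $N_{v\setminus u}$ be the second moment of the part of $z_v$ formed by paths of length less than $n$ that avoid $u$. We conclude that there are $\varepsilon_v\ge0$ with $\sum_v\varepsilon_v^2=O(M\delta^2\ell^6)$ such that
$$\operatorname{Cov}z_v\preceq\Gamma_v+\varepsilon_v\chi_v,\qquad N_{v\setminus u}\succeq N_v-(1-t)^n\Gamma_v-\varepsilon_v\chi_v.\tag{25}$$

*The noise term.* A pair of paths contributes to $\mathbb E[g_{ij}z_i^\top z_j]$ only if one of them is the edge $ij$ followed by the other. Hence (25) and (9) give
$$\mathbb E\langle\mathcal E,D\rangle=\sum_v\sum_uw_{uv}\operatorname{tr}(\chi_v'N_{u\setminus v})\ge\sum_v\operatorname{tr}(\chi_vx_v)-C\{t+(1-t)^n\}M-o(M).$$

*The quadratic terms.* Fix $i$ and $j$. Compare the mixed moments of $z_i-m_i$ and $z_j-m_j$ of order at most four with those of independent copies. Terms in which the paths from $i$ share no vertex with the paths from $j$ are the same in both cases.

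In every other non-zero term, each edge occurs at least twice and the union of the paths is connected. Its weight is thus at most a constant times $\prod w_e$ over a spanning tree. Bound one tree edge between $i$ and $j$ by $\delta$, and sum over the other vertices starting from the leaves. The total weight is $O(\delta)$.

Consequently, $\mathbb ED_{ij}^2$ differs from its value under independence by $O(\delta\ell^9(1+|\bar D_{ij}|))$.

Next, let $\bar D=\sum_h\sigma_h\mathsf u_h\mathsf v_h^\top$ be the singular value decomposition. By (13), $\sigma_h\|\mathsf u_h\|_\infty$ and $\sigma_h\|\mathsf v_h\|_\infty$ are at most $C\sqrt{M\ell^3}$. The entrywise square of $\bar D$ therefore has trace norm at most
$$\sum_{h,h'}\sigma_h\|\mathsf u_h\|_\infty\,\sigma_{h'}\|\mathsf v_{h'}\|_\infty\le CM\ell^3.$$
So $\|\bar D\|_w^2=\|\bar D\|_P^2+o(M)$, and the errors from dependence sum to $o(M)$.

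In the remaining terms, the contributions of $\varepsilon_v$ are $o(M)$ by (12) and (13), and (9) replaces $w$ by $P$. The terms with $\kappa_v$ are $o(M)$ by (13) and (A3). Lemma 5(b) now gives
$$\mathbb E\mathcal F\le\mathcal G^*+C\{t+(1-t)^n\}M+o(M).$$
Taking $t$ small and then $n$ large completes the proof. ∎

### D.2 Proof of Theorem 1

By Lemmas 6 and 5(a), $\min\mathcal F\ge\mathcal G^*-o(M)$ outside an event of super-polynomially small probability. On that event we still have $\min\mathcal F\ge-\|g\|^2-CM\ell$. So the negative part of $\min\mathcal F-\mathcal G^*$ has expectation $o(M)$. Lemma 7 then gives
$$\mathbb E|\min\mathcal F-\mathcal G^*|=o(M).$$

For any minimizer, Lemma 6 now supplies $X$, $\pi$, and $s$ with $\mathcal G^+\le\mathcal G^*+o(M)$. Lemma 5(a), with $c\to0$ slowly, gives $\mathcal C=o(M)$. Finally,
$$\mathcal G\le\mathcal G^++2\sum_v\phi(\Gamma_v,s_v)\le\mathcal G^++C\sqrt{M\mathcal C}\le\mathcal G^*+o(M).\qquad∎$$

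## Appendix E. Proof of Theorem 2

For any profile, let $\tilde A$ consist of the rows $m_j^\top/\sqrt M$ followed by the block $\bar\Gamma_A^{1/2}$, and define $\tilde B$ likewise. Put $\tilde X=\tilde B\tilde A^\top$ and $\tilde U=(U/M)\oplus0$. Then $\tilde X$ has singular values $\widehat\gamma_h$, and
$$\|\tilde X-\tilde U\|_F^2=M^{-2}\sum_{i,j}\mathrm{err}_{ij}.$$

Let $\Pi$ project onto the last $H$ coordinates, and put $n(\tilde X)=\|\tilde X\Pi\|_*+\sqrt\alpha\|\Pi\tilde X\|_*$. We claim that, for all $\nu>0$,
$$\langle\tilde U,\tilde X\rangle+\nu\,n(\tilde X)\le\sum_h\nu\gamma(\lambda_h/\nu)\,\widehat\gamma_h.\tag{26}$$

By scaling, it is enough to take $\nu=1$. The left side is sublinear in $\tilde X$. Writing $\tilde X$ as a non-negative combination of nested partial isometries, we may assume that it is a partial isometry of rank $q$.

Let $\vartheta_h$ and $\varphi_h$ be the increasing principal angles of its two singular subspaces with the kernels of $\Pi$. By the singular value inequality for products, the left side is at most
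$$\sum_{h\le q}(\lambda_h\cos\vartheta_h\cos\varphi_h+\sin\vartheta_h+\sqrt\alpha\sin\varphi_h).$$
The maximum of the $h$-th term is
$$\max_{0\le y\le1}\Big\{\sqrt{1+\lambda_h^2(1-y^2)}+\sqrt\alpha\,y\Big\}=\gamma_h.$$
This proves (26).

Now let $P_{ij}=1/M$ and $\bar Q_A=I$. Let $t_1\ge\dots\ge t_H$ be the eigenvalues of $\bar N_A$, which lie in $[0,1)$. We use four inequalities:

- $\sum_v\phi(\Gamma_v,x_v)\le Mn(\tilde X)$, by concavity.
- $\sum_j\log\det S_j\le M\sum_h\log(1-t_h)$, by concavity.
- $\operatorname{tr}S_i-\log\det S_i\ge H$ for each row.
- $\operatorname{tr}\bar N_B\ge\sum_h\widehat\gamma_h^2/t_h$, by the trace rearrangement inequality, with $0/0=0$.

They give
$$\frac{\mathcal G}M\ge\sum_h\Big\{1+\lambda_h^2+\frac{\widehat\gamma_h^2}{t_h}-\log(1-t_h)\Big\}-2\langle\tilde U,\tilde X\rangle-2n(\tilde X).$$
The minimum of $z^2/t-\log(1-t)$ over $t$ is $z^2+\rho(z)$, which yields the penalty (7).

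Put $\psi(y)=y-1-\log y\ge0$. By (26),
$$\frac{\mathcal G}M\ge\sum_h\Big\{2+\lambda_h^2-\gamma_h^2+2\log\gamma_h+\frac{(\widehat\gamma_h-\gamma_ht_h)^2}{t_h}+\psi(\gamma_h^2(1-t_h))\Big\}.$$
The last two terms vanish for $t_h=1-\gamma_h^{-2}$ and $\widehat\gamma_h=\gamma_ht_h$.

All the inequalities used are then equalities for the following profile. The $h$-th columns of $\tilde A$ and $\tilde B$ combine the $h$-th singular vectors of $U$ with the $h$-th extra coordinates at the maximizing angles. The $\Gamma_v$ are constant on each side, $S_i=I$, and $S_j=I-\bar N_A$. This proves the formula for $\mathcal G^*$.

If $\mathcal G\le\mathcal G^*+o(M)$, the last two terms are $o(1)$. Hence $\widehat\gamma_h=\gamma_h^{\rm JS}+o(1)$.

Moreover, (26) is then an equality up to $o(1)$ at $\nu=1$. The function $\gamma$ is continuously differentiable, with $\gamma''(\lambda)=O((1+\lambda)^{-3})$ almost everywhere. So the right side of (26) has a uniformly Lipschitz derivative near $\nu=1$. Letting $\nu\to1$ slowly from both sides gives
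$$n(\tilde X)=\sum_h\widehat\gamma_h\{\gamma_h-\lambda_h\gamma'(\lambda_h)\}+o(1),\qquad\langle\tilde U,\tilde X\rangle=\sum_h\widehat\gamma_h\lambda_h\gamma'(\lambda_h)+o(1).$$
Expand $\|\tilde X-\tilde U\|_F^2$. Since $\widehat\gamma_h-\lambda_h\gamma'(\lambda_h)$ is bounded, we may replace $\widehat\gamma_h$ by $\gamma_h^{\rm JS}$ in the result. This gives (6). ∎

## Appendix F. Proof of Theorem 3 and Theorem 4

### F.1 Proof of Theorem 3

Put $G_v=(PQ)_v$. The first sum in (3) is $\frac12\sum_v\operatorname{tr}(G_vQ_v)$. Since $P$ is doubly stochastic, concavity gives
$$\sum_v\log\det S_v\le\sum_v\log\det(PS)_v=\sum_v\log\det(G_v-x_v).\tag{27}$$
Apply (27) to half of the entropy term, and apply (8) with $W=G_v/2$. This yields
$$2\mathcal G\ge\sum_v\big\{m_v^\top G_vm_v+\operatorname{tr}(G_vS_v)-\log\det(G_vS_v)-\log\det(I-G_v^{-1}x_v)-4\operatorname{tr}(G_v^{-1}x_v)\big\}.$$
Each summand is at least $H(2\log2-2)$, with equality only when $m_v=0$, $S_v=G_v^{-1}$, and $x_v=\frac34G_v$. The profile $m_v=0$, $\Gamma_v=\frac32I$, $S_v=\frac12I$ attains the resulting bound on $\mathcal G$.

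Suppose now that $\mathcal G\le\mathcal G^*+o(M)$, so that all gaps sum to $o(M)$. The gap in (8) is the squared Bures distance between $W^{1/2}\Gamma_vW^{1/2}$ and $W^{-1/2}x_vW^{-1/2}$. Hence, in mean over $v$,
$$G_v^{1/2}S_vG_v^{1/2}\to I,\qquad G_v^{-1/2}x_vG_v^{-1/2}\to\tfrac34I,\qquad G_v^{1/2}N_vG_v^{1/2}\to3I.$$

The gap in (27) is $\sum_{u,v}P_{uv}\operatorname{tr}\psi((PS)_v^{-1}S_u)$. Since $P_{uv}\ge1/(KM)$, we get $(PS)_i=(1+o(1))\bar S_A$ for all but $o(M)$ rows. For these rows, $G_i=(4+o(1))\bar S_A$.

The $G_v$ on one side are comparable, so we may average. This gives $\bar N_A=(3+o(1))\bar S_A$ and $\bar N_B=(\frac34+o(1))\bar S_A^{-1}$, in the sense of two-sided matrix inequalities. Thus $\widehat\gamma_h^2\to9/4$. ∎

### F.2 Proof of Theorem 4

Let $\pi$ be the profile of Theorem 1, and define $\tilde X=\tilde B\tilde A^\top$ as in Appendix E. By Lemma 6, $\|\tilde X-\tilde U\|_F\le C\sqrt\ell$. In particular, $\tilde X$ has rank $H$.

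Use $\operatorname{tr}Y\ge H+\log\det Y$ for $Y=x_vS_v$ and for $Y=\bar N_A$. Dropping non-negative terms gives
$$\mathcal G\ge\Phi+\|\bar D\|_P^2+\sum_v\big\|(x_v^{1/2}\Gamma_vx_v^{1/2})^{1/2}-I\big\|_F^2-\sum_{i,j}P_{ij}\operatorname{tr}(\Gamma_i\Gamma_j),\tag{28}$$
where
$$\Phi=\sum_v\log\det x_v+(M-L)(H+\log\det\bar N_A).$$
Every term on the right of (28) is invariant under change of basis.

Pad $\Omega_A$ and $\Omega_B$ with zeros, and choose the basis in which
$$\tilde B=\tilde X\Omega_A,\qquad\tilde A^\top=(\Omega_B^\top\tilde X\Omega_A)^{-1}\Omega_B^\top\tilde X.$$
Since $\lambda_H\ge\ell^2$, we have $\tilde A=\Omega_A+O(\ell^{-3/2})$ and $\tilde B\Lambda^{-1}=\Omega_B+O(\ell^{-3/2})$. Hence
$$x_i=F_i+o(1),\qquad\Lambda^{-1}x_j\Lambda^{-1}=F_j+o(1),\qquad\bar N_A=I+o(1),\qquad\Lambda^{-1}\bar N_B\Lambda^{-1}=I+o(1).$$
Also $\operatorname{tr}\bar\Gamma_A=O(\ell^{-3})$ and $\operatorname{tr}\bar\Gamma_B=O(\ell)$. So the last sum in (28) is $o(M)$, and $\Phi=\Phi_0+o(M)$, where $\Phi_0$ is the value of $\Phi$ at the true factors.

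The true factors used for (10), with $\Gamma_v=S_v=(P\,mm^\top)_v^{-1}$, give $\mathcal G^*\le\Phi_0+o(M)$. The two middle terms of (28) are therefore $o(M)$. Thus $\|\bar D\|_F^2=o(M^2)$, and $x_v^{1/2}\Gamma_vx_v^{1/2}\to I$ in mean. Consequently,
$$\frac1{M^2}\sum_{i,j}\mathrm{err}_{ij}=\operatorname{tr}(\bar\Gamma_A\bar N_B)+\operatorname{tr}(\bar\Gamma_B\bar N_A)+o(1)=\frac1M\sum_v\operatorname{tr}F_v^{-1}+o(1).\qquad∎$$
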